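\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short convergence proof for the additional sampling trust region
method ASMOP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ASMOP is a stochastic non-monotone trust region method for multi-objective
finite sum problems, due to Krklec Jerinki\'c, Rute\v{s}i\'c and Trombini. Its
convergence theorem says that, almost surely, the marginal function tends to
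zero along a subsequence of iterates. We give a short, self-contained proof.
The argument works with the subsampled marginal function instead of the true
one, and apart from one counting estimate it is deterministic. It also yields
more than the original statement: the assumption on expected function values
can be removed, and the mini-batch scenario, in which the full sample is never
reached, has probability zero.
\end{abstract}

\section{Introduction}

This paper concerns the multi-objective problem
\begin{equation}\label{mop}
\min_{x\in\R^n}\,(f^1(x),\dots,f^q(x))^T,\qquad
f^i(x):=\frac1N\sum_{j=1}^N f^i_j(x),
\end{equation}
with smooth, possibly non-convex summands $f^i_j$. It arises when one model is
trained against several average losses. Since $N$ is typically large,
algorithms replace these averages by averages over subsamples. Their goal is a
Pareto critical point, that is, a zero of the marginal function $\omega$
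\cite{FS}.

A deterministic trust region method based on $\omega$ was analyzed in
\cite{VOS}. Approximate marginal functions were used in \cite{TE}, and
probabilistic models in \cite{SMOP}. For stochastic multi-gradient methods see
\cite{LV} and, with a separate batch size for each objective, \cite{Yang}.

In additional sampling, a step computed from one subsample is checked on a
second, independent one. The technique was used with line search in
\cite{LSOS} and with trust regions in \cite{ASNTR}. Krklec Jerinki\'c,
Rute\v{s}i\'c and Trombini \cite{ASMOP} extended the latter method to
\eqref{mop} under the name ASMOP. Their main result
\cite[Corollary 4.2]{ASMOP} is that $\liminf_{k\to\infty}\omega(x_k)=0$ almost
surely (a.s.). As in \cite{ASNTR}, there are two convergence theorems behind
it. One covers the full sample scenario, where subsampling eventually stops.
The other covers the mini-batch scenario, where it never does. The second
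requires an auxiliary merit function whose decrease controls $\omega(x_k)$,
followed by conditional expectations, Markov's inequality and the
Borel--Cantelli lemma. Both assume a bound on expected function values at a
random iteration. Such a bound is also assumed for the related methods in
\cite{IPAS,ASBOX}.

We reach the same conclusion by changing the quantity under study. We prove
that the \emph{subsampled} marginal function, the one the algorithm computes,
has lower limit zero. ASMOP enlarges its samples whenever this quantity is
small. Hence the full sample is reached, and from then on the subsampled and
the true marginal functions are equal. There is therefore no need to estimate
$\omega(x_k)$ while subsampling is active, and the auxiliary merit function is
not used. One radius estimate and one telescoping sum replace the two
convergence theorems, and the assumption on expected values is dropped.

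Two ingredients come from earlier work. The radius estimate is the classical
trust region argument \cite[Chapter 6]{CGT}. The idea that a test which fails
only finitely often must eventually hold for each sample $\{j,\dots,j\}$ is
from \cite[Lemmas 1 and 2]{ASNTR} and \cite[Lemmas 3 and 4]{ASMOP}. We prove
both in the form we need. To our knowledge, it has not been observed before
that they exclude the mini-batch scenario of ASMOP. By comparison, the
complexity analysis in \cite{ASBOX} forces sample growth through the
hypothesis that some summand fails the test at every iteration. No such
hypothesis is made here.

Section 2 fixes the notation and Section 3 recalls the algorithm. The whole
proof is in Section 4, and Section 5 concludes.

\section{Preliminaries}

\begin{definition}[\cite{FS}]
A point $x\in\R^n$ is Pareto critical for \eqref{mop} if no $d\in\R^n$
satisfies $\langle\nabla f^i(x),d\rangle<0$ for all $i=1,\dots,q$.
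\end{definition}

By a sample we mean a $q$-tuple $\cS=(\cS^1,\dots,\cS^q)$ of nonempty finite
multisets of indices from $\{1,\dots,N\}$. It defines the functions
\[
f^i_{\cS}(x):=\frac1{|\cS^i|}\sum_{j\in\cS^i}f^i_j(x),\qquad
\phi_{\cS}(x):=\max_{i}f^i_{\cS}(x),
\]
\[
\omega_{\cS}(x):=-\min_{\|d\|\le1}\max_i\,\langle\nabla f^i_{\cS}(x),d\rangle .
\]
The full sample $\N$ has entries $\N^i=\{1,\dots,N\}$, and
$\omega:=\omega_{\N}$ is the marginal function of \eqref{mop}. Directly from
the definitions, $x$ is Pareto critical if and only if $\omega(x)=0$, and
$|\omega(x)-\omega(y)|\le\max_i\|\nabla f^i(x)-\nabla f^i(y)\|$. In particular,
$\omega$ is continuous. By the Cauchy--Schwarz and triangle inequalities, for
every sample $\cS$ and each $i$,
\begin{equation}\label{basic}
0\le\omega_{\cS}(x)\le\|\nabla f^i_{\cS}(x)\|
\le\max_{1\le j\le N}\|\nabla f^i_j(x)\|.
\end{equation}

\section{Algorithm}

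We now recall the method of \cite{ASMOP}. Iteration $k$ starts from a point
$x_k$, a radius $\delta_k$ and a sample $\N_k$ whose entries are subsets
$\N_k^i\subseteq\N^i$ of sizes $N_k^i\ge1$. Write
\[
\tilde\omega_k:=\omega_{\N_k}(x_k),\qquad M_k:=\{i\;|\;N_k^i<N\}.
\]
Given Hessian approximations $H_k^i$, put $\beta_k:=1+\max_i\|H_k^i\|$ and
\[
m_k(d):=\max_i\Big\{f^i_{\N_k}(x_k)+\langle\nabla f^i_{\N_k}(x_k),d\rangle
+\tfrac12\langle d,H_k^id\rangle\Big\}.
\]
The step is any $d_k$ with $\|d_k\|\le\delta_k$ that achieves the Cauchy
decrease
\begin{equation}\label{cauchy}
\Delta_k:=m_k(0)-m_k(d_k)\ge
\tfrac12\,\tilde\omega_k\min\{\delta_k,\tilde\omega_k/\beta_k\}.
\end{equation}
The trial point $x_k+d_k$ is subject to two tests. We call iteration $k$
\emph{successful} if
\begin{equation}\label{test1}
\phi_{\N_k}(x_k+d_k)\le\phi_{\N_k}(x_k)-\eta\Delta_k+\delta_kt_k,
\end{equation}
and we say that a sample $\cS$ \emph{passes} at iteration $k$ if
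\begin{equation}\label{test2}
\phi_{\cS}(x_k+d_k)\le\phi_{\cS}(x_k)
-\nu\max_i\|\nabla f^i_{\cS}(x_k)\|+\delta_k\bar t_k .
\end{equation}
Otherwise $\cS$ \emph{fails}. These are the ratio tests $\rho_{\N_k}\ge\eta$
and, for $\cS=\D_k$, $\rho_{\D_k}\ge\nu$ of \cite{ASMOP}, with the denominators
cleared.

\medskip
\noindent{\bf Algorithm 1.} \textit{(ASMOP \cite{ASMOP})}
\begin{itemize}
\item[Step 0.] {\it Initialization.} The inputs are $x_0$, $\N_0$,
$0<\delta_0<\delta_{max}$, $\gamma_1\in(0,1)$, $\gamma_2=1/\gamma_1$,
$\nu>0$, $\varepsilon>0$, $\eta\in(0,\frac34)$, and positive summable sequences
$\{t_k\}$, $\{\bar t_k\}$. Repeat Steps 1--4 for $k=0,1,\dots$

\item[Step 1.] {\it Candidate point.} Compute $d_k$ with $\|d_k\|\le\delta_k$
satisfying \eqref{cauchy}.

\item[Step 2.] {\it Sample update.} If $M_k\neq\emptyset$, form the additional
sample $\D_k$. For $i\in M_k$, its entry $\D_k^i$ consists of $D_k^i$
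independent uniform draws from $\N^i$, where $1\le D_k^i<N$. For $i\notin M_k$,
$\D_k^i=\N^i$. Then, for each $i\in M_k$:
\begin{itemize}
\item if $\tilde\omega_k<\varepsilon(N-N_k^i)/N$ or $\D_k$ fails, choose
$\N_{k+1}^i$ of size $N_{k+1}^i\in(N_k^i,N]$;
\item otherwise keep the size, choosing $\N_{k+1}^i$ anew if the iteration is
successful and setting $\N_{k+1}^i=\N_k^i$ if it is not.
\end{itemize}
Every $i\notin M_k$ keeps the full index set.

\item[Step 3.] {\it Iterate update.} Set $x_{k+1}=x_k+d_k$ if the iteration is
successful and either $M_k=\emptyset$ or $\D_k$ passes. Otherwise set
$x_{k+1}=x_k$.

\item[Step 4.] {\it Radius update.} Set
$\delta_{k+1}=\min\{\delta_{max},\gamma_2\delta_k\}$ if the iteration is
successful, and $\delta_{k+1}=\gamma_1\delta_k$ otherwise.
\end{itemize}

Let $\cF_k$ be the $\sigma$-algebra generated by everything chosen before
$\D_k$ is drawn, including $\N_k$, $d_k$ and the sizes $D_k^i$. The draws in
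Step 2 are independent and uniform conditionally on $\cF_k$. All remaining
choices may be random and may depend on the past.

\section{Convergence analysis}

We use the first two of the three assumptions in \cite{ASMOP}.

\begin{assumption}\label{A1}
Each $f^i_j$ is of class $C^2$ and has a finite infimum on $\R^n$.
\end{assumption}

\begin{assumption}\label{A2}
For some constants $c_h,c_b>0$, the bounds $\|\nabla^2f^i_j(x)\|\le c_h$ and
$\beta_k\le c_b$ hold for all $i,j,x$ and $k$.
\end{assumption}

Thus every $\phi_{\cS}$ is bounded from below, and the Hessian of every
$f^i_{\cS}$ has norm at most $c_h$. The first lemma is the radius estimate. It
holds on every sample path, however the samples change.

\begin{lemma}\label{lradius}
Let Assumptions \ref{A1}--\ref{A2} hold, and let $\tilde\omega_k\ge a>0$ for
all $k\ge k_0$. Then $\inf_{k\ge k_0}\Delta_k>0$ and infinitely many iterations
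are successful.
\end{lemma}

\begin{proof}
Apply Taylor's theorem to each $f^i_{\N_k}$ and take the maximum over $i$.
Since $m_k(0)=\phi_{\N_k}(x_k)$, we get, with $c:=c_h+c_b$,
\[
\phi_{\N_k}(x_k+d_k)\le m_k(d_k)+\tfrac12c\delta_k^2
=\phi_{\N_k}(x_k)-\Delta_k+\tfrac12c\delta_k^2 .
\]
Let $k\ge k_0$ and $\delta_k\le\hat\delta:=(1-\eta)a/c$. Then
$\delta_k\le\tilde\omega_k/\beta_k$, so \eqref{cauchy} gives
$(1-\eta)\Delta_k\ge\frac12(1-\eta)a\delta_k\ge\frac12c\delta_k^2$, and
\eqref{test1} holds. From $k_0$ on, the radius can therefore shrink only when
it exceeds $\hat\delta$, whence
$\delta_k\ge\min\{\delta_{k_0},\gamma_1\hat\delta\}$ for all $k\ge k_0$. The
first claim now follows from \eqref{cauchy}. The second holds because finitely
many successes would imply $\delta_k\to0$.
\end{proof}

The second lemma is the only place where probability enters. For
$j=1,\dots,N$, let $\cC_{k,j}$ be the sample whose $i$-th entry is $\{j\}$ if
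$i\in M_k$ and $\N^i$ otherwise. If all indices drawn in Step 2 equal $j$, then
$\D_k$ and $\cC_{k,j}$ define the same functions.

\begin{lemma}\label{lcount}
Almost surely, for all sufficiently large $k$ with $M_k\ne\emptyset$, all the
samples $\cC_{k,1},\dots,\cC_{k,N}$ pass at iteration $k$.
\end{lemma}

\begin{proof}
Fix $j$ and consider the events
\[
A_k:=\{M_k\ne\emptyset,\ \cC_{k,j}\text{ fails}\}\in\cF_k,\qquad
B_k:=\{M_k\ne\emptyset,\ \D_k\text{ fails}\}.
\]
At most $qN$ indices are drawn in Step 2, so, given $\cF_k$, they all equal $j$
with probability at least $p:=N^{-qN}$. Hence $P(B_k)\ge pP(A_k)$. Each
occurrence of $B_k$ increases the integer $\sum_iN_k^i$, which never decreases
and never exceeds $qN$. Therefore
\[
p\sum_kP(A_k)\le\sum_kP(B_k)
=\mathbb{E}\Big(\sum_k\mathbf{1}_{B_k}\Big)\le qN .
\]
So the number of events $A_k$ that occur has finite expectation, and is a.s.\
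finite. This holds for each of the $N$ values of $j$.
\end{proof}

We can now show that the subsampled marginal function becomes arbitrarily
small.

\begin{theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A2},
$\liminf_{k\to\infty}\tilde\omega_k=0$ a.s.
\end{theorem}

\begin{proof}
Fix a sample path on which the conclusion of Lemma \ref{lcount} holds, and
suppose that $\liminf_k\tilde\omega_k>0$. The sample sizes are nondecreasing
bounded integers. Thus we can choose $a>0$ and $k_0$ such that, for $k\ge k_0$,
the sizes are constant, $\tilde\omega_k\ge a$, and the conclusion of Lemma
\ref{lcount} applies. In particular, $M:=M_k$ and $\cC_j:=\cC_{k,j}$ do not
depend on $k\ge k_0$.

Let $K$ be the set of successful iterations $k\ge k_0$, which is infinite by
Lemma \ref{lradius}. No $\D_k$ with $k\ge k_0$ fails, since that would increase
a sample size. Hence $x_{k+1}=x_k+d_k$ for $k\in K$, and $x_{k+1}=x_k$ for all
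other $k\ge k_0$. Consequently, if a function $\psi$ bounded from below and
numbers $r_k\ge0$ satisfy
\begin{equation}\label{descent}
\psi(x_k+d_k)\le\psi(x_k)-r_k+\delta_{max}(t_k+\bar t_k),\qquad k\in K,
\end{equation}
then telescoping gives
\[
\sum_{k\in K}r_k\le\psi(x_{k_0})-\inf\psi
+\delta_{max}\sum_k(t_k+\bar t_k)<\infty,
\]
and so $r_k\to0$ along $K$.

If $M=\emptyset$, then \eqref{test1} gives \eqref{descent} with
$\psi=\phi_{\N}$ and $r_k=\eta\Delta_k$. Thus $\Delta_k\to0$ along $K$,
contrary to Lemma \ref{lradius}.

Otherwise, fix $i\in M$. For each $j$, the sample $\cC_j$ passes at every
$k\in K$, so \eqref{test2} gives \eqref{descent} with $\psi=\phi_{\cC_j}$ and
$r_k=\nu\|\nabla f^i_j(x_k)\|$. By \eqref{basic},
\[
\tilde\omega_k\le\max_{1\le j\le N}\|\nabla f^i_j(x_k)\|\to0
\quad\text{along }K,
\]
contrary to $\tilde\omega_k\ge a$.
\end{proof}

The sample size rule turns this into the convergence theorem. Parts b) and c)
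below are the conclusions of \cite[Corollary 4.2]{ASMOP}.

\begin{corollary}\label{final}
Under Assumptions \ref{A1}--\ref{A2}, the following hold a.s.\ for ASMOP:
\begin{itemize}
\item[a)] $\N_k=\N$ for all sufficiently large $k$;
\item[b)] $\liminf_{k\to\infty}\omega(x_k)=0$;
\item[c)] if $\{x_k\}$ is bounded, one of its accumulation points is Pareto
critical for \eqref{mop}.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{main}, a.s.\ $\tilde\omega_k<\varepsilon/N$ for infinitely many
$k$. At each such iteration, Step 2 increases every sample size that is still
below $N$. This proves a). Hence $\omega(x_k)=\tilde\omega_k$ for all large
$k$, which proves b). For c), take a subsequence along which $\omega(x_k)\to0$
and extract from it a convergent one. Its limit is a zero of the continuous
function $\omega$.
\end{proof}

\begin{remark}
Theorems 1 and 2 of \cite{ASMOP} state b) conditionally on the mini-batch and
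the full sample scenario, respectively. By a), the first of these events is
null and the second has probability one. Assumption 3 of \cite{ASMOP}, the
bound on expected function values, is unnecessary because the telescoping sum
is taken along a fixed path, where $\psi(x_{k_0})$ is a finite number.
\end{remark}

\section{Conclusion}

Almost sure convergence of ASMOP follows from the classical radius estimate, a
count of failed tests and a telescoping sum. If subsampling of an objective
went on forever, the additional test would drive the gradients of all its
summands to zero along the accepted steps, and this would itself trigger a
larger sample. So the method a.s.\ reaches the full sample, however similar the
summands are. This is an asymptotic statement. The proof gives no practical
bound on the length of the subsampling phase, which may well outlast a given
computational budget.

\end{document}
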